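# A Short Proof of the Two-Phase Guarantee for Super-Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eftekhari and Wakin locate impulses from their low frequencies by greedy peak-picking followed by a projected Newton method. We give a short, self-contained proof of their main theorem, which controls the limit of the Newton iterates. Up to a small coupling term, the objective is a sum of convex functions of one variable. The error bound then follows from the value of the objective at the true positions, and convergence follows from a single projection inequality.

The proof is non-asymptotic, allows more noise, and gives a smaller error. It also asks less of the kernel. This matters because the original flatness criterion cannot be met as printed, whereas we exhibit kernels that meet ours.

## 1 Introduction

A low-pass sensor blurs each point source into a bump, and super-resolution asks for the positions of the sources. In [2], Eftekhari and Wakin proposed a fast method in two phases. Phase I picks the peaks of a filtered copy of the data. Phase II minimizes a least-squares misfit $F$ over a small box around those peaks, using the projected Newton method.

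Their main result [2, Theorem 6] states that every limit point of Phase II is stationary and that its distance from the true positions is at most proportional to the noise. Their proof derives matrix formulas for the gradient and Hessian of $F$, estimates these term by term with six auxiliary lemmas, and invokes a textbook convergence theorem. We show that none of this machinery is needed.

### 1.1 Our Approach

Let $u$ be the output of the matched filter. For candidate positions $\rho_1,\dots,\rho_K$, the normal equations give
$$
F(\rho)=\text{constant}-\sum_{i=1}^K u(\rho_i)^2-\text{coupling term}.
$$
Since $u^2$ is concave near each impulse and the coupling term is small, $F$ is strongly convex on the box. Moreover, $F$ is nonnegative, and at the true positions it is at most the noise energy. Its minimizer must therefore be close to the true positions.

Algorithm II reaches this minimizer because of the way it chooses its margins. A step no longer than the current margin cannot carry an inactive coordinate to the boundary. This applies to small trial steps, so the line search makes progress. It also applies to the step at which the algorithm stops, so the output is accurate.

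### 1.2 Organization

Section 2 fixes the model. Sections 3 and 4 recall the two phases and state the guarantees, and Section 5 discusses related work. Section 6 derives the guarantees from two lemmas, which are proved in Appendices A and B. Appendix C supplies examples of kernels and is not part of the proof.

### 1.3 Contributions

Theorem 3 is a guarantee with explicit constants, and Corollary 4 recovers [2, Theorem 6] in full. Compared with that result, the admissible noise grows by a factor of the dynamic range, and the error bound gains a factor that vanishes as the bandwidth grows. We also bound the error when the algorithm stops at a positive tolerance. No result of [2] and no external convergence theorem is used.

## 2 Problem Setup

View $\mathbb I=[0,1)$ as a circle with wraparound distance $d$. The unknown measure is
$$
x_{\tau,\alpha}=\sum_{i=1}^K\alpha_i\,\delta_{\tau_i},
$$
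with distinct positions $\tau_i$ and nonzero real amplitudes $\alpha_i$. The noise $n$ is a bounded real function. We observe the signal $y$ obtained from $x_{\tau,\alpha}+n$ by discarding all frequencies outside $[-f_C,f_C]$. Set
$$
N=2f_C+1,\qquad a=\min_i|\alpha_i|,\qquad D=\frac{\|\alpha\|_\infty}{a},\qquad \operatorname{sep}(\tau)=\min_{i\ne m}d(\tau_i,\tau_m).
$$
Thus $D$ is the dynamic range, written $\operatorname{dyn}(x_{\tau,\alpha})$ in [2].

### 2.1 Notation

A *kernel* is a real, even trigonometric polynomial of degree at most $f_C$ with unit norm in $L_2(\mathbb I)$. We write $g_s(t)=g(t-s)$ for translates and $\circledast$ for circular convolution. An unmarked norm is the $L_2$ norm of a function, the Euclidean norm of a vector, or the spectral norm of a matrix. For two vectors of positions, $d$ is the Hausdorff distance between their sets of entries. Asymptotic notation refers to $N\to\infty$.

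## 3 Phase I: Initialization

> **Algorithm I** (from [2]). *Input:* $y$, a kernel $\psi$, a radius $\sigma_1\in(0,\frac12)$, and a threshold $\eta_1>0$.
>
> 1. Set $z_1=\psi\circledast y$.
> 2. While $\sup|z_1|>\eta_1$, record a maximizer of $|z_1|$ and set $z_1$ to zero within distance $2\sigma_1$ of it.
> 3. Return the vector $\tau^0$ of recorded points.

The main theorem of [2] takes the success of this phase as a hypothesis, namely that
$$
\tau^0\text{ has }K\text{ entries}\qquad\text{and}\qquad d(\tau^0,\tau)\le\sigma_1. \tag{1}
$$
For completeness we include a sufficient condition. Its proof follows that of [2, Proposition 2].

**Proposition 1. [Guarantee for Phase I]** *Let $\ell=\|\alpha\|_1\max_{d(t,0)\ge\sigma_1}|\psi(t)|+\|n\|$. If $\operatorname{sep}(\tau)\ge4\sigma_1$ and $\ell\le\eta_1<a|\psi(0)|-\ell$, then (1) holds.*

In the regime of [2], the tail of $\psi$ tends to zero and $\psi(0)\to\infty$. Any fixed $\eta_1>\|n\|$ then works for large $N$.

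## 4 Phase II: Local Optimization

Filter the data with a second kernel $g$ to obtain
$$
z=g\circledast y=\sum_i\alpha_i\,g_{\tau_i}+g\circledast n .
$$
Phase II solves
$$
\min_{\rho\in\mathbb B}F(\rho),\qquad F(\rho)=\min_{\beta\in\mathbb R^K}\Big\|z-\sum_i\beta_i\,g_{\rho_i}\Big\|^2,\qquad \mathbb B=\prod_i[\tau^0_i-\sigma_1,\tau^0_i+\sigma_1]. \tag{2}
$$
By Parseval's identity, this is the objective of [2].

We lift positions to the real line, so that $\mathbb B$ is a box in $\mathbb R^K$. Steps are taken in $\mathbb R^K$ and the projection $\mathcal P$ onto $\mathbb B$ clips each coordinate, as in the method of [1, 6] that [2] adopts. A point $\widetilde\tau\in\mathbb B$ is *stationary* if $\langle\nabla F(\widetilde\tau),\rho-\widetilde\tau\rangle\ge0$ for all $\rho\in\mathbb B$. This is a condition on each coordinate separately, so one may replace $\rho-\widetilde\tau$ by its sign vector, as is done in [2].

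> **Algorithm II** (from [2]). *Input:* $F$, $\tau^0$, a margin $\epsilon^0\in(0,\sigma_1)$, and a tolerance $\eta$. For $j=0,1,\dots$:
>
> 1. Call coordinate $i$ *active* if $|\tau^j_i-\tau^0_i|\ge\sigma_1-\epsilon^j$. Form $M$ from $\nabla^2F(\tau^j)$ by replacing its active rows and columns with those of the identity. Report failure unless $M\succ0$.
> 2. Set $v=M^{-1}\nabla F(\tau^j)$ and $\Delta(\lambda)=\mathcal P(\tau^j-\lambda v)-\tau^j$.
> 3. If $\|\Delta(1)\|\le\eta$, return $\tau^j$. Otherwise set $\epsilon^{j+1}=\min(\|\Delta(1)\|,\sigma_1)$.
> 4. Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which
> $$F(\tau^j+\Delta(\lambda))-F(\tau^j)\le-10^{-4}\,\|\Delta(\lambda)\|^2/\lambda,$$
> and set $\tau^{j+1}=\tau^j+\Delta(\lambda)$.

The tolerance only decides where the sequence of iterates is cut off. Statements about limit points concern the uncut sequence, obtained with $\eta=0$.

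Let $R(s)=\langle g,g_s\rangle$ be the autocorrelation of the kernel and let $\omega=\|g'\|$. Since $R^{(k)}(s)=\langle g^{(k)},g_s\rangle$ and $R''(s)=-\langle g',g'_s\rangle$, we have
$$
(R,R',R'')(0)=(1,0,-\omega^2),\qquad |R^{(k)}|\le\omega^k\quad(k=0,1,2). \tag{3}
$$
We ask that small shifts change the kernel little and that distant translates be nearly orthogonal.

**Criterion 2.** *For some $\sigma_2,\theta>0$, the kernel $g$ satisfies*
$$
\|g''\|\cdot\|g_s-g\|\le\omega^2/10\qquad\text{for }|s|\le2\sigma_1, \tag{4}
$$
$$
|R^{(k)}(s)|\le\theta\,\omega^k\qquad\text{for }d(s,0)\ge2\sigma_2\text{ and }k=0,1,2. \tag{5}
$$

**Theorem 3. [Guarantee for Phase II]** *Assume (1), Criterion 2, and*
$$
\operatorname{sep}(\tau)\ge2\sigma_2+4\sigma_1,\qquad K^2D^2\theta\le\tfrac1{100},\qquad \omega a\ge2,\qquad \|n\|\le\tfrac a{10}. \tag{6}
$$
*Then Program (2) has exactly one stationary point $\widetilde\tau$, and*
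$$
d(\widetilde\tau,\tau)\le\min\Big(\frac{2\|n\|}{\omega a},\;2\sigma_1\Big). \tag{7}
$$
*Algorithm II never fails. With $\eta=0$, it stops at $\widetilde\tau$ or converges to $\widetilde\tau$. With $\eta>0$, it stops after finitely many steps, and if $\eta\le\epsilon^0$ its output is within $17D^2\eta$ of $\widetilde\tau$.*

We now turn to the setting of [2]. There the measure $x_{\tau,\alpha}$ is fixed and $N\to\infty$. The radii are $\sigma_1=c_1/N$ and $\sigma_2=c_2/N$, where $c_1,c_2=\Theta(\log N)$ with sufficiently large lower constants. In terms of $R$, Criterion 4 of [2] reads
$$
|R^{(k)}(s)|=\frac{O(N^{k-1}e^{-Cc_2})}{\sin(\pi\,d(s,0))}\qquad\text{for }d(s,0)\ge2\sigma_2\text{ and }k=0,1,2, \tag{8}
$$
with a constant $C>0$. Criterion 5 of [2] prescribes the sign of $R'$ near the origin and requires
$$
\omega=\Omega(N),\qquad R(s)=1-O(s^2),\qquad |R'(s)|=\Omega(N^2)\,|s|\qquad\text{for }|s|\le h. \tag{9}
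$$
The theorem of [2] assumes this with $2\sigma_1\le h\le\sigma_2$.

**Corollary 4. [Theorem 6 of Eftekhari and Wakin]** *In this setting, assume (1), (8), and $\|n\|/\|\alpha\|_\infty\le1/(10D^2)$. Assume also either (9) or merely (4). Then, for large $N$, every limit point $\widetilde\tau$ of Algorithm II is stationary and satisfies*
$$
d(\widetilde\tau,\tau)\le\min\Big(O(1)\cdot D^2\,\frac{\|n\|}{\|\alpha\|},\;2\sigma_1\Big).
$$
*In particular, $\widetilde\tau=\tau$ when there is no noise.*

**Remark 5. [Flatness]** No family of kernels satisfies (9). Letting $s\to0$ in its second condition gives $\omega=O(1)$, which contradicts the first. Independently, its third condition gives $|R'(2\sigma_1)|=\Omega(N\log N)$, whereas $|R'|\le\omega\le\pi N$. Read literally, [2, Theorem 6] is therefore vacuous.

Our proof does not exploit this. It uses (9) only to obtain (4), and Appendix C constructs kernels that satisfy both (4) and (8) with $c_1,c_2=\Theta(\log N)$. We do not claim that the prolate functions recommended in [2] satisfy (4).

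**Remark 6. [Separation]** Under (8), one can take $\theta=O(N^2e^{-Cc_2})$. Theorem 3 thus also allows $K$ and $D$ to grow polynomially with $N$, at a separation of order $\log N/N$. The condition $\omega a\ge2$ appears only because Algorithm II is not invariant under rescaling of $F$.

## 5 Prior Art

The algorithms and the statement of Corollary 4 are due to Eftekhari and Wakin [2], as is the plan of showing that the Hessian is positive definite on the box. We know of no other proof of their theorem.

The closest later work is by Kalra, Ferreira Da Costa, and Lee [5]. They prove strong convexity of the same reduced objective, an error bound, and convergence of gradient descent. Their setting is broader, with multiple snapshots and general point spread functions. Their proof uses closed-form Hessian identities and Beurling–Selberg approximation. The region they certify is a Euclidean ball that shrinks as $\|\alpha\|/a$ grows, while condition (4) does not involve the amplitudes.

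Michelena, Ferreira Da Costa, and Picheral [7] treat general separable least squares by perturbing the Hessian at the minimizer. Basins for joint optimization over positions and amplitudes are studied in [3, 11]. The scaling of positions by $\omega$ also appears in [3].

Our ingredients are classical. Eliminating the amplitudes is the variable projection of Golub and Pereyra [4]. In spectral estimation it is well known that least squares for well-separated sinusoids nearly reduces to a sum of periodogram values [10, Chapter 4]. Appendix A applies that idea to second derivatives. The projected Newton method and the descent argument for small steps are due to Bertsekas [1]; see also [6]. Bounding the distance to a solution by the length of a projected step is a standard device [9]. The powers of the Fejér kernel in Appendix C are the Jackson kernels of approximation theory, which Moitra also used for greedy super-resolution [8].

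## 6 Theory

### 6.1 Proof of Proposition 1 (Phase I)

We have $z_1=\sum_i\alpha_i\psi_{\tau_i}+\psi\circledast n$ and $|\psi\circledast n|\le\|n\|$. Hence $|z_1|\le\ell\le\eta_1$ outside the closed $\sigma_1$-neighborhoods of the impulses, while $|z_1(\tau_i)|\ge a|\psi(0)|-\ell>\eta_1$ for every $i$.

Each recorded point therefore lies in one of these neighborhoods. The erasure that follows removes all of that neighborhood and does not reach the interior of any other. So exactly one point is recorded for each impulse. ∎

### 6.2 Proof of Theorem 3 (Phase II)

By (1) and the separation, each $\tau_i$ is within $\sigma_1$ of a different entry of $\tau^0$. After relabeling and lifting, we may assume that $\tau\in\mathbb B$. The next two lemmas are proved in Appendices A and B.

**Lemma 7. [Convexity]** *Under the hypotheses of Theorem 3, $F$ is smooth near $\mathbb B$, and*
$$
\tfrac12\omega^2a^2\,I\preceq\nabla^2F\preceq4D^2\omega^2a^2\,I\qquad\text{on }\mathbb B.
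$$

**Lemma 8. [Convergence]** *Let $F$ be any smooth function with $\mu I\preceq\nabla^2F\preceq LI$ on $\mathbb B$, where $\mu\ge1$, and let $\widetilde\tau$ be its minimizer on $\mathbb B$. Then Algorithm II never fails. With $\eta=0$, it stops at or converges to $\widetilde\tau$. With $\eta>0$, it stops, and if $\eta\le\epsilon^0$ its output is within $(1+2L/\mu)\eta$ of $\widetilde\tau$.*

By Lemma 7, we may take $\mu=\omega^2a^2/2\ge1$ and $L=8D^2\mu$ in Lemma 8. This gives all the claims about Algorithm II. By strong convexity, the minimizer $\widetilde\tau$ is the only stationary point, and
$$
\frac{\omega^2a^2}{4}\|\tau-\widetilde\tau\|^2\le F(\tau)-F(\widetilde\tau)\le F(\tau)\le\|g\circledast n\|^2\le\|n\|^2 .
$$
The third inequality comes from choosing $\beta=\alpha$ in (2). Finally, $\|\tau-\widetilde\tau\|_\infty\le2\sigma_1$ because both points lie in $\mathbb B$. Since $d(\widetilde\tau,\tau)\le\|\tau-\widetilde\tau\|_\infty$, this proves (7). ∎

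### 6.3 Proof of Corollary 4

The sine in (8) is at least $4\sigma_2$, so the right side of (8) is $O(N^2e^{-Cc_2})=o(1)$. By (3), we then have $1-o(1)=R(0)-R(2\sigma_2)\le2\sigma_2\omega$. For large $N$, it follows that
$$
\omega\ge\frac1{3\sigma_2}\to\infty, \tag{10}
$$
and that (5) holds with $\theta=O(N^2e^{-Cc_2})$.

If (9) is assumed, then $\|g''\|\le\pi N\omega=O(\omega^2)$ by Parseval's identity, and $\|g_s-g\|^2=2-2R(s)=o(1)$ for $|s|\le2\sigma_1$. So (4) holds in either case.

The measure is fixed, so the first three conditions in (6) hold for large $N$. The fourth holds because $\|n\|\le a/(10D)$. Theorem 3 now applies, and $\|\alpha\|\le\sqrt KDa$ gives
$$
\frac{2\|n\|}{\omega a}\le\frac{2\sqrt K}{\omega}\cdot D\,\frac{\|n\|}{\|\alpha\|}=o(1)\cdot D\,\frac{\|n\|}{\|\alpha\|}.
$$
This is stronger than the claimed bound. ∎

## A Proof of Lemma 7

Let $\rho\in\mathbb B$. Since $\tau\in\mathbb B$ too, we have $|\rho_i-\tau_i|\le2\sigma_1$. By the separation in (6), $\rho_i$ is at distance at least $2\sigma_2$ from both $\tau_m$ and $\rho_m$ whenever $m\ne i$.

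The matched filter output is
$$
u(t)=\langle z,g_t\rangle=\sum_m\alpha_mR(t-\tau_m)+(R\circledast n)(t).
$$
Let $U=[u(\rho_i)]_i$, and let $\Gamma=[R(\rho_i-\rho_m)]_{i,m}$ be the Gram matrix of the translates $g_{\rho_i}$. By (5), $\|\Gamma-I\|\le K\theta<1$. Hence $\Gamma$ is invertible, $F$ is smooth near $\mathbb B$, and the normal equations give
$$
F(\rho)=\|z\|^2-U^T\Gamma^{-1}U=\|z\|^2-\sum_iu(\rho_i)^2-U^TEU,\qquad E=\Gamma^{-1}-I. \tag{11}
$$

**The separable term.** Since $\omega^2=-\langle g'',g\rangle\le\|g''\|$, condition (4) also gives $\|g_s-g\|\le\frac1{10}$ for $|s|\le2\sigma_1$. For such $s$ and $k=0,1,2$, we obtain
$$
|R^{(k)}(s)-R^{(k)}(0)|=|\langle g^{(k)},g_s-g\rangle|\le\omega^k/10 .
$$
Fix $i$ and put $p_k=u^{(k)}(\rho_i)/(\alpha_i\omega^k)$. We bound the $i$th term of $u$ by the last display, the other impulses by (5), and the noise by (3). This shows that each entry of $(p_0,p_1,p_2)$ differs from the corresponding entry of $(1,0,-1)$ by at most
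$$
\frac1{10}+KD\theta+\frac{\|n\|}a\le\frac14 .
$$
Consequently,
$$
-(u^2)''(\rho_i)=2\alpha_i^2\omega^2\,(-p_0p_2-p_1^2)\in\Big[\alpha_i^2\omega^2,\ \tfrac{25}8\alpha_i^2\omega^2\Big]. \tag{12}
$$

**The coupling term.** Fix a unit vector $w$, and let primes denote derivatives at $t=0$ along the line $\rho+tw/\omega$. Since $|p_k|\le\frac54$, the vectors $U,U',U''$ have norm at most $\frac54\|\alpha\|$.

By (5) and $|w_i-w_m|\le\sqrt2$, all entries of $\Gamma-I$, $\Gamma'$, and $\Gamma''$ are at most $2\theta$ in magnitude. These matrices thus have norm at most $2K\theta\le\frac1{50}$, and $\|\Gamma^{-1}\|\le\frac{50}{49}$. It follows that each of
$$
E=-\Gamma^{-1}(\Gamma-I),\qquad E'=-\Gamma^{-1}\Gamma'\Gamma^{-1},\qquad E''=\Gamma^{-1}(2\Gamma'\Gamma^{-1}\Gamma'-\Gamma'')\Gamma^{-1}
$$
has norm at most $3K\theta$. Differentiating a product of three factors twice produces nine terms, so
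$$
|(U^TEU)''|\le9\cdot3K\theta\cdot\tfrac{25}{16}\|\alpha\|^2\le43K^2D^2\theta\,a^2\le\tfrac12a^2 .
$$
Thus the Hessian of $U^TEU$ has norm at most $\frac12\omega^2a^2$. Together with (11) and (12), this proves the lemma. ∎

## B Proof of Lemma 8

Consider one iteration, and write $x=\tau^j$ and $\gamma=\nabla F(x)$. The margin $\epsilon^j$ is positive by Step 3. The matrix $M$ is block diagonal, with an identity block and a principal submatrix of the Hessian. Hence $I\preceq M\preceq LI$, and Step 1 does not fail. Clipping a coordinate caps the distance it moves, so
$$
\lambda\|\Delta(1)\|\le\|\Delta(\lambda)\|\le\lambda V\qquad\text{for }0\le\lambda\le1,\qquad V:=\max_{\mathbb B}\|\nabla F\|. \tag{13}
$$

Suppose that $\Delta=\Delta(\lambda)$ satisfies $\|\Delta\|\le\epsilon^j$. An inactive coordinate is more than $\epsilon^j$ from both ends of its interval, so it has not been clipped. The vector $\lambda v+\Delta$ is therefore supported on the active coordinates, where $M$ acts as the identity. This gives
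$$
\lambda\gamma+M\Delta=M(\lambda v+\Delta)=\mathcal P(x-\lambda v)-(x-\lambda v).
$$
By the characterization of the projection onto a convex set, we conclude that
$$
\|\Delta\|\le\epsilon^j\quad\Longrightarrow\quad\langle\lambda\gamma+M\Delta,\;x+\Delta-\rho\rangle\le0\quad\text{for all }\rho\in\mathbb B. \tag{14}
$$

**The line search ends.** Let $\lambda\le\min(\epsilon^j/V,1/L)$. By (13), we may use (14) with $\rho=x$, which gives $\lambda\langle\gamma,\Delta\rangle\le-\|\Delta\|^2$. Hence
$$
F(x+\Delta)-F(x)\le-\frac{\|\Delta\|^2}\lambda+\frac L2\|\Delta\|^2\le-\frac{\|\Delta\|^2}{2\lambda}.
$$
So Step 4 accepts some $\lambda\ge\frac12\min(\epsilon^j/V,1/L)$.

**Positive tolerance.** Let $0<\eta\le\epsilon^0$. By Step 3, every margin is at least $\eta$. By (13), every completed iteration lowers $F$ by at least $10^{-4}\lambda\eta^2$, where $\lambda\ge\frac12\min(\eta/V,1/L)$. Since $F$ is bounded on $\mathbb B$, the algorithm stops. A larger tolerance can only make it stop sooner.

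At the last iterate $x$, we have $\|\Delta(1)\|\le\eta\le\epsilon^j$. Put $\Delta=\Delta(1)$ and $e=x+\Delta-\widetilde\tau$. Then
$$
\mu\|e\|^2\le\langle\nabla F(x+\Delta),e\rangle\le\langle\nabla F(x+\Delta)-\gamma-M\Delta,\;e\rangle\le2L\eta\,\|e\| .
$$
The first inequality uses strong convexity and the stationarity of $\widetilde\tau$. The second is (14) with $\lambda=1$ and $\rho=\widetilde\tau$. Therefore $\|x-\widetilde\tau\|\le(1+2L/\mu)\eta$.

**Zero tolerance.** If the algorithm stops, the same computation gives $x=\widetilde\tau$. Otherwise, the runs with positive tolerance are initial segments of this run, so its iterates come arbitrarily close to $\widetilde\tau$. Since $F(\tau^j)$ is nonincreasing, it tends to $F(\widetilde\tau)$. Hence
$$
\frac\mu2\|\tau^j-\widetilde\tau\|^2\le F(\tau^j)-F(\widetilde\tau)\to0 .
$$
∎

## C Kernels That Satisfy the Hypotheses

Let $\sigma=c/N$ with $c=\Theta(\log N)$. Set $m=\lceil2/\sigma\rceil$ and $q=\lfloor f_C/m\rfloor\sim c/4$, and take the lower constant of $c$ large enough that $2^q\ge N^2$. Define
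$$
\phi(t)=\Big(\frac{\sin\pi mt}{m\sin\pi t}\Big)^{2q},\qquad \xi=N4^{-q}\le2^{-q}/N .
$$
The function $\phi$ is an even trigonometric polynomial of degree at most $f_C$, with $0\le\phi\le\phi(0)=1$. For $d(t,0)\ge\sigma/2$, we have $m|\sin\pi t|\ge2$ and hence $\phi(t)\le4^{-q}$. Summing its Fourier coefficients gives $1=\phi(0)\le N\|\phi\|_{L_1}\le N\|\phi\|$.

**Phase I.** Take $\sigma=\sigma_1$ and $\psi=\phi/\|\phi\|$. Since $\|\phi\|^2\le\sigma+16^{-q}\le2\sigma$, we have $\psi(0)\ge(2\sigma_1)^{-1/2}$. Also $|\psi|\le\xi$ outside $(-\sigma_1,\sigma_1)$. So Proposition 1 applies for large $N$.

**Phase II.** Take $\sigma=\sigma_2$. Fix a smooth even function $b\ge0$ on $\mathbb R$, supported in $[-\frac12,\frac12]$, with integral one. Regard $b^\sigma(t)=\sigma^{-1/2}b(t/\sigma)$ as a function on the circle, and set
$$
G=b^\sigma\circledast\frac{\phi}{\|\phi\|_{L_1}},\qquad g=\frac G{\|G\|}.
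$$
The second factor of $G$ is a probability density that is at most $\xi$ outside $(-\sigma/2,\sigma/2)$. For $k=0,1,2$, with constants depending only on $b$, it follows that
$$
\|G^{(k)}\|=O(\sigma^{-k}),\qquad |G^{(k)}(t)|=O(\xi\sigma^{1/2-k})\quad\text{for }d(t,0)\ge\sigma .
$$
Since $\sigma^{1/2}=\int G\le\sqrt{2\sigma}\,\|G\|+O(\xi\sigma^{1/2})$, we have $\|G\|\ge\frac12$ for large $N$. The kernel $g$ therefore obeys the same bounds.

If $d(s,0)\ge2\sigma$, every point of the circle is at distance at least $\sigma$ from $0$ or from $s$. Hence
$$
|R^{(k)}(s)|=|\langle g^{(k)},g_s\rangle|=O(\xi\sigma^{-k})=O(N^{k-1}2^{-q}).
$$
This proves (8), and with it (10). Finally, for $|s|\le2\sigma_1$, the bound (10) gives
$$
\|g''\|\cdot\|g_s-g\|\le O(\sigma_2^{-2})\cdot2\sigma_1\omega=O(c_1/c_2)\,\omega^2 .
$$
So (4) holds once $c_2/c_1$ exceeds a constant that depends only on $b$.
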